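\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dc}{\operatorname{dc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pr}[2]{{#1}|_{#2}}

\title{The Dimension Complexity of Similarity Hypothesis Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A classifier $h:X\longrightarrow\{0,1\}$ also classifies pairs, by the rule $h^{(s)}(x,y):=\ind[h(x)=h(y)]$. In this way a hypothesis space $\cH$ gives rise to a \emph{similarity hypothesis space} $\cH^{(s)}$, whose VC-dimension is known to be of the same order as that of $\cH$. We ask how many features a \emph{linear} classifier needs in order to represent $\cH^{(s)}$. We show that $\Omega(d^2/\log^2 d)$ features are needed for every $\cH$ of VC-dimension $d$, and at least $\binom{d+2}{2}$ if $\cH$ meets Sauer's bound on a large enough domain. For halfspaces in $\R^n$ the answer is exactly $\binom{n+2}{2}$, so the usual tensor product construction is optimal.
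\end{abstract}

\section{Introduction}
Suppose that we have a list of features in which a hyperplane separates {\bf apples} from {\bf pears}. Now we are shown two fruits at a time and asked whether they are of the {\bf same} kind or of {\bf different} kinds. Herbster, Rubenstein and Townsend~\cite{HRT15} proved that passing from the first task to the second multiplies the VC-dimension by at most $4.55$, so that the two need comparable numbers of examples. In this note we ask whether they also need comparable numbers of \emph{features}.

The least number of features in which every member of a hypothesis space is a linear classifier is called the \emph{dimension complexity} of the space. There is a standard way to turn features of patterns into features of pairs, which is to take their symmetrised tensor product. This underlies the pairwise kernels used in practice~\cite{BN05}, and it turns $r$ features into $r(r+1)/2$. The construction looks wasteful, since the space that we wish to represent has VC-dimension only $O(r)$. We are also free to use arbitrary functions of the pair as features, so we might hope to do much better.

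We show that we cannot. Theorem~\ref{thm:main} states that for \emph{every} hypothesis space the number of features needed for similarity is at least the square of the VC-dimension, up to logarithmic factors. Theorem~\ref{thm:max} removes the logarithms, and gives the best possible bound, for spaces which meet Sauer's bound on a large domain. It follows that for halfspaces not even one feature can be saved. Thus for linear methods there is a quadratic gap between the two tasks, which the VC-dimension does not detect.

\subsection*{Related work}
The bound of~\cite{HRT15} was prompted by an online reduction from similarity to classification~\cite{GHP13}. That reduction takes time exponential in the mistake bound, which is one reason to look for a small linear representation. Dimension complexity, or \emph{sign-rank}, can be far larger than the VC-dimension for particular spaces~\cite{BES02,For02,AMY16}; see~\cite{HHP22,FHV26} for methods of bounding it from below. We know of no earlier study of it for similarity spaces. For a general space of VC-dimension $d$, the standard arguments give lower bounds that are linear in $d$: the VC-dimension of the similarity space is at most $4.55d$, and Forster's spectral bound~\cite{For02}, applied to the pairs of a shattered set, gives $\binom d2^{1/2}$.

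Our proof of Theorem~\ref{thm:main} starts from Forster's normalisation. It then uses hypercontractivity in the manner of~\cite{KKL88}, and a familiar rank estimate (see~\cite{Alo09}). The proof of Theorem~\ref{thm:max} draws on the fact that a long sequence of vectors has a subsequence which grows rapidly in a suitable basis. This idea comes from geometric Ramsey theory~\cite{BM14,BLN16,Por18}, and we extend it to vectors indexed by pairs.

\section{The dimension complexity of similarity hypothesis spaces}
Let $\cH\subseteq\{0,1\}^X$ be a hypothesis space, and write $\pr{\cH}{Y}$ for its restriction to $Y\subseteq X$. Its VC-dimension $d(\cH)$ is the largest size of a \emph{shattered} set, meaning a set $Y$ with $\pr{\cH}{Y}=\{0,1\}^Y$. As in~\cite{HRT15} we put $h^{(s)}(x,y):=\ind[h(x)=h(y)]$ and $\cH^{(s)}:=\{h^{(s)}:h\in\cH\}\subseteq\{0,1\}^{X\times X}$. We write $[n]:=\{1,\ldots,n\}$.

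A feature map $\phi:X\longrightarrow\R^r$ \emph{realises} $\cH$ if for each $h\in\cH$ there is a $w\in\R^r$ such that $\ip{w}{\phi(x)}$ is positive where $h(x)=1$ and negative where $h(x)=0$. The dimension complexity is
\begin{equation*}
\dc(\cH):=\min\{r:\pr{\cH}{Y}\text{ can be realised in $\R^r$ for every finite }Y\subseteq X\}\,,
\end{equation*}
or $\infty$ if there is no such $r$. It is always at least $d(\cH)$.

Our first proof uses two known results. \emph{Forster's theorem}~\cite{For02} says that if $W\subseteq\R^r$ is a finite set of at least $r$ vectors, any $r$ of which are linearly independent, then there is an invertible matrix $A$ with
\begin{equation}\label{eq:forster}
\sum_{w\in W}\frac{(Aw)(Aw)^\top}{\|Aw\|^2}=\frac{|W|}{r}\,I\,.
\end{equation}
For the second, let $\E$ denote the average over $\sigma\in\{-1,1\}^n$. For $T\subseteq[n]$ and $f:\{-1,1\}^n\longrightarrow\R$, put $\chi_T(\sigma):=\prod_{i\in T}\sigma_i$ and $\hat f(T):=\E[f\chi_T]$. The \emph{hypercontractive inequality}~\cite{Bon70} (see~\cite[Chapter~9]{OD14}) says that
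\begin{equation}\label{eq:hyper}
\sum_{T\subseteq[n]}\theta^{|T|}\hat f(T)^2\le\left(\E|f|^{1+\theta}\right)^{2/(1+\theta)}\quad(0<\theta\le1)\,.
\end{equation}

Here is our main result.
\begin{theorem}\label{thm:main}
If $\cH\subseteq\{0,1\}^X$ has finite VC-dimension $d\ge2$, then
\begin{equation*}
\frac{d(d-1)}{60\ln^2d}\le\dc(\cH^{(s)})\le\binom{\dc(\cH)+1}{2}\,.
\end{equation*}
\end{theorem}
\begin{proof}
The upper bound is the tensor product construction. Suppose that $\phi$ realises $\pr{\cH}{Y}$ in $\R^r$, and map $(x,y)\in Y\times Y$ to the symmetric matrix $\phi(x)\phi(y)^\top+\phi(y)\phi(x)^\top$. Its inner product with $ww^\top$ is $2\ip{w}{\phi(x)}\ip{w}{\phi(y)}$, which has the required sign. The symmetric matrices form a space of dimension $\binom{r+1}{2}$.

For the lower bound we prove a slightly more general claim, which we use again in Section~\ref{sec:disc}. Let $S$ and $T$ range over the $M:=\binom n2$ two-element subsets of $[n]$, where $n\ge2$. Let $F\subseteq\{-1,1\}^n$ have size $\delta2^n>0$, and suppose that there are vectors $w_\sigma,\phi_S\in\R^r$ with $\chi_S(\sigma)\ip{w_\sigma}{\phi_S}>0$ for all $\sigma\in F$ and all $S$. We claim that
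\begin{equation}\label{eq:claim}
M\le e^2\lambda^2r\quad\text{whenever}\quad\lambda\ge\max\{1,\ln(r/\delta)\}\,.
\end{equation}

By projecting onto the span of the $w_\sigma$ we may assume that $r\le|F|$. The sign conditions are strict, so we may also perturb the $w_\sigma$ to make them distinct and any $r$ of them independent. Take $A$ as in~\eqref{eq:forster}, replace $w_\sigma$ by $Aw_\sigma$ and $\phi_S$ by $(A^\top)^{-1}\phi_S$, and scale all of these to unit length. No sign changes. Finally set $w_\sigma:=0$ for $\sigma\notin F$, and define $f_S(\sigma):=\ip{w_\sigma}{\phi_S}$. Then $|f_S|\le1$ and $f_S\chi_S=|f_S|$, so~\eqref{eq:forster} gives
\begin{equation*}
1\ge a_S:=\hat f_S(S)=\E|f_S|\ge\E f_S^2=\frac\delta r\,.
\end{equation*}
Now apply~\eqref{eq:hyper} with $\theta=1/\lambda$, keeping only the sets of size two. Since $|f_S|^{1+\theta}\le|f_S|$ and $2/(1+\theta)\ge2-2\theta$,
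\begin{equation}\label{eq:level}
\sum_T\hat f_S(T)^2\le\lambda^2a_S^{2-2\theta}\le\lambda^2a_S^2\,(r/\delta)^{2/\lambda}\le e^2\lambda^2a_S^2\,.
\end{equation}

Consider the $M\times M$ matrix with entries
\begin{equation*}
B_{S,T}:=\hat f_S(T)/a_S=\ip{\phi_S/a_S}{\E[\chi_T(\sigma)w_\sigma]}\,.
\end{equation*}
The second expression shows that $B$ has rank at most $r$. Its diagonal entries are all $1$, and by~\eqref{eq:level} each of its rows has squared length at most $e^2\lambda^2$. The trace of $B$ is at most the sum of its singular values, and at most $r$ of these are nonzero. Hence, by the Cauchy--Schwarz inequality,
\begin{equation*}
M^2=(\operatorname{tr}B)^2\le r\sum_{S,T}B_{S,T}^2\le rMe^2\lambda^2\,,
\end{equation*}
which proves~\eqref{eq:claim}.

To finish, let $\{x_1,\ldots,x_d\}$ be shattered by $\cH$, and encode $h$ by $\sigma_i:=2h(x_i)-1$. Every $\sigma\in\{-1,1\}^d$ occurs, and $h^{(s)}(x_i,x_j)=1$ exactly when $\sigma_i\sigma_j=1$. So~\eqref{eq:claim} applies with $n=d$, $\delta=1$ and $r=\dc(\cH^{(s)})$. If $r>d^2$ there is nothing to prove. Otherwise we take $\lambda=2\ln d$ and use $8e^2<60$.
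\end{proof}

An exact bound needs a different argument. For a finite set $Y$ of integers let $\Delta(Y):=\{(s,t)\in Y\times Y:s<t\}$. A \emph{box} in $Y$ is a set $(I\times J)\cap\Delta(Y)$, where $I$ and $J$ are intervals of $Y$. We show that any feature map on pairs, when restricted to a suitable $Y$, can describe only one box per feature.

The tool is \emph{Ramsey's theorem}~\cite{Ram30}: given $k$, $c$ and $n$, whenever the $k$-element subsets of a large enough set are coloured with $c$ colours, there is an $n$-element subset whose $k$-element subsets all have the same colour.

\begin{lemma}\label{lem:box}
For all $r,n\ge1$ there is an $N$ such that every $\phi:\Delta([N])\longrightarrow\R^r$ admits a set $Y\subseteq[N]$ of size $n$ with the following property. For each $w\in\R^r$ there are a set $E\subseteq Y$ with $|E|\le r^2$ and at most $r$ disjoint boxes in $Y$, such that the boxes cover $\Delta(Y\setminus E)$ and $\ip{w}{\phi(\cdot)}$ has constant sign on each box.
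\end{lemma}
\begin{proof}
For increasing pairs $u=(u_1,u_2)$ and $v=(v_1,v_2)$ write $u\prec v$ if $u_2<v_1$, and call a $\prec$-increasing sequence of pairs a \emph{chain}. Chains of length $k$ correspond to sets of $2k$ points, so Ramsey's theorem applies to colourings of chains. Below we pass to a subset several times. The number of times, the numbers of colours and the sizes of the sets coloured are all bounded in terms of $r$. By taking $N$ large we can therefore keep as many points as we need.

\emph{Step 1: positive determinants.} Pass to a subset on which, for each $k\le r+1$, either all or none of the chains of length $k$ have linearly independent images under $\phi$. Let $m\le r$ be the largest length for which they do. If $m=0$ then $\phi$ vanishes and one box suffices. Otherwise the first $2m$ points form a chain whose images span a space $V$ of dimension $m$. Any pair $u$ of later points extends this chain, so $\phi(u)\in V$. Discard the first $2m$ points and identify $V$ with $\R^m$. The determinant
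\begin{equation*}
D(p_1,\ldots,p_m):=\det(\phi(p_1),\ldots,\phi(p_m))
\end{equation*}
is nonzero on chains. After passing to a further subset and choosing the orientation of $V$, we may assume that it is positive on all chains.

\emph{Step 2: large cross-ratios.} Fix $1\le j<m$. Write a chain of length $m+2$ as $(P,a,u,v,b,Q)$, where $P$ has length $j-1$ and $Q$ has length $m-j-1$. Put $[p,p']:=D(P,p,p',Q)$ and
\begin{equation*}
R(a,u,v,b):=\frac{[a,v]\,[u,b]}{[a,u]\,[v,b]}\,.
\end{equation*}
Pass to a subset on which, for each $j$, the inequality $R\ge2$ holds for all such chains or for none. We show that it holds for all. Take a chain $(P,p_1,\ldots,p_5,Q)$, and work in the two-dimensional quotient of $V$ by the images of $P$ and $Q$, using the images of $p_1$ and $p_5$ as a basis. Since $[p_i,p_k]>0$ for $i<k$, the images of $p_2,p_3,p_4$ are positive multiples of $(1,x),(1,y),(1,z)$ with $0<x<y<z$. These multiples cancel in $R$, so
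\begin{equation*}
R(p_1,p_2,p_3,p_4)=\frac{y(z-x)}{x(z-y)}>\frac{z-x}{z-y}\,,\qquad R(p_2,p_3,p_4,p_5)=\frac{z-x}{y-x}\,.
\end{equation*}
As $(z-y)+(y-x)=z-x$, one of these is at least $2$.

\emph{Step 3: a basis.} Let $a_1\prec\cdots\prec a_m$ and $b_1\prec\cdots\prec b_m$ be the chains formed by the first and last $2m$ remaining points, and let $Z$ be the set of remaining points between them. For $j\in[m]$ define
\begin{equation*}
g_j(u):=D(a_1,\ldots,a_{j-1},u,b_{j+1},\ldots,b_m)\,.
\end{equation*}
Each $g_j$ is a linear functional of $\phi(u)$ and is positive on $\Delta(Z)$. These $m$ functionals are independent, because $g_j(a_i)=0$ for $i<j$ while $g_j(a_j)>0$. Hence every $\ip{w}{\phi(\cdot)}$ is a linear combination of them. Put $\rho_{ij}:=g_j/g_i$. With $P=(a_1,\ldots,a_{j-1})$ and $Q=(b_{j+2},\ldots,b_m)$ we have $\rho_{j,j+1}(v)/\rho_{j,j+1}(u)=R(a_j,u,v,b_{j+1})$. Multiplying such ratios and using Step~2, we get
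\begin{equation}\label{eq:double}
\rho_{ij}(v)\ge2\rho_{ij}(u)\quad\text{for all $i<j$ and all $u\prec v$ in $\Delta(Z)$}\,.
\end{equation}

\emph{Step 4: each ratio follows one coordinate.} Say that a pair $p$ lies \emph{inside} $u$ if $u_1<p_1<p_2<u_2$. Keeping the $g_j$ fixed, pass to a subset of $Z$ on which, for each $i<j$, either $\rho_{ij}(u)\le\rho_{ij}(p)$ whenever $p$ lies inside $u$, or $\rho_{ij}(u)>\rho_{ij}(p)$ whenever $p$ lies inside $u$. Let $\kappa(i,j):=1$ in the first case and $\kappa(i,j):=2$ in the second. Choose $Y$ from this subset, of size $n$, leaving at least $4m$ points in each gap between consecutive elements of $Y$. We claim that, with $\kappa=\kappa(i,j)$,
\begin{equation}\label{eq:coord}
\rho_{ij}(v)\ge4^m\rho_{ij}(u)>m^2\rho_{ij}(u)\quad\text{for all $u,v\in\Delta(Y)$ with $u_\kappa<v_\kappa$}\,.
\end{equation}
If $\kappa=1$, take a chain $c_1\prec\cdots\prec c_{2m}$ in the gap just after $u_1$. Then $c_1$ lies inside $u$ and $c_{2m}\prec v$, so $\rho_{ij}(v)\ge4^m\rho_{ij}(c_1)\ge4^m\rho_{ij}(u)$ by~\eqref{eq:double}. If $\kappa=2$, take the chain in the gap just before $v_2$. Then $u\prec c_1$ and $c_{2m}$ lies inside $v$, so $\rho_{ij}(v)>\rho_{ij}(c_{2m})\ge4^m\rho_{ij}(u)$.

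\emph{Step 5: the boxes.} Given $w$, write $\ip{w}{\phi(\cdot)}=\sum_i\alpha_ig_i$. If every $\alpha_i$ is zero then one box suffices. Otherwise consider only the indices with $\alpha_i\ne0$, and let $G_i:=|\alpha_i|g_i$. For $i<j$ and $\kappa=\kappa(i,j)$, let $y_{ij}$ be the least value of $u_\kappa$ among those $u\in\Delta(Y)$ with $G_j(u)\ge G_i(u)/m$, or $\infty$ if there are none. Say that $i$ \emph{beats} $j$ at $u$ if $u_\kappa<y_{ij}$, and that $j$ beats $i$ at $u$ if $u_\kappa>y_{ij}$. In the first case $G_i(u)>mG_j(u)$ by definition, and in the second $G_j(u)>mG_i(u)$ by~\eqref{eq:coord}.

The set of pairs at which $i$ beats every other index is defined by bounds on single coordinates, so it is a box. These boxes are disjoint, and on the $i$th of them the sum has the sign of $\alpha_i$. Let $E$ consist of the finite $y_{ij}$. At any $u\in\Delta(Y\setminus E)$, one of every two indices beats the other, so the index with the largest $G_i(u)$ beats all the rest. Thus the boxes cover $\Delta(Y\setminus E)$.
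\end{proof}

By \emph{Sauer's lemma}~\cite{Sau72}, a space of VC-dimension $d$ satisfies $|\pr{\cH}{Y}|\le\sum_{k=0}^d\binom{|Y|}{k}$ for every finite $Y\subseteq X$. It is called \emph{maximum} if equality always holds.

\begin{theorem}\label{thm:max}
For each $d\ge1$ there is an $N$ such that every maximum space $\cH\subseteq\{0,1\}^X$ with $d(\cH)=d$ and $|X|\ge N$ satisfies
\begin{equation*}
\dc(\cH^{(s)})\ge\binom{d+2}{2}\,.
\end{equation*}
\end{theorem}
\begin{proof}
We may take $X=[N]$. Let $r:=\binom{d+2}{2}-1$ and $q:=r^2+2$, and assume that some $\phi$ realises $\cH^{(s)}$ in $\R^r$. Every set of $d+1$ points has a labelling which $\cH$ misses. Read in increasing order, this is a word $\eta\in\{0,1\}^{d+1}$. By Ramsey's theorem we may pass to a large subset on which the same word $\eta$ is always missed (forbidden words are a known device for maximum spaces, see~\cite{Joh13}). Within that subset, take a set $Y$ of size $(d+1)q+d$ given by Lemma~\ref{lem:box}.

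View the members of $\pr{\cH}{Y}$ as binary strings. None contains $\eta$ as a subsequence. If we scan a string which avoids $\eta$ from left to right, greedily matching the letters of $\eta$, then we make at most $d$ matches, and their positions determine the string. So at most $\sum_{k=0}^d\binom{|Y|}{k}$ strings avoid $\eta$. Since $\cH$ is maximum, $\pr{\cH}{Y}$ contains all of them. In particular, writing $\bar\eta_i:=1-\eta_i$, it contains
\begin{equation*}
h:=\underbrace{\bar\eta_1\cdots\bar\eta_1}_{q}\;\eta_1\;\underbrace{\bar\eta_2\cdots\bar\eta_2}_{q}\;\eta_2\;\cdots\;\eta_d\;\underbrace{\bar\eta_{d+1}\cdots\bar\eta_{d+1}}_{q}\,.
\end{equation*}
Let $Y_1,\ldots,Y_{d+1}$ be the blocks of length $q$, and let $z_a$ be the point between $Y_a$ and $Y_{a+1}$. The label of $z_a$ differs from the label of $Y_a$.

Take a $w$ which represents $h^{(s)}$, together with its set $E$ and its boxes. Each block has at least two points outside $E$. So for each $1\le a\le b\le d+1$ we can pick a pair in $(Y_a\times Y_b)\cap\Delta(Y\setminus E)$. This gives $r+1$ pairs, and two of them must share a box, say $(s,t)\in Y_a\times Y_b$ and $(s',t')\in Y_{a'}\times Y_{b'}$. Exchanging them if necessary, we have $a<a'$ or $b<b'$. If $a<a'$ then $s<z_a<s'<t'$, so the box contains both $(s,t')$ and $(z_a,t')$. If $b<b'$ then $s<t<z_b<t'$, so it contains both $(s,t)$ and $(s,z_b)$. In either case $h^{(s)}$ is not constant on the box, which is a contradiction.
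\end{proof}

\section{Discussion}\label{sec:disc}
We give two examples. The first shows that Theorem~\ref{thm:max} and the upper bound of Theorem~\ref{thm:main} are both sharp. It also shows that a linear classifier with subquadratically many features may be little better than a coin toss.

\begin{example}\label{ex:half}
For the space $\cH_n$ of affine halfspaces in $\R^n$,
\begin{equation*}
d(\cH_n)=\dc(\cH_n)=n+1\quad\text{and}\quad\dc(\cH_n^{(s)})=\binom{n+2}{2}\,.
\end{equation*}
Moreover, for every $\phi:\R^n\times\R^n\longrightarrow\R^r$ and $\epsilon>0$ there are a finite set $Y\subseteq\R^n$ and an $h\in\cH_n$ such that every classifier $\ind[\ip{w}{\phi(\cdot)}>0]$ disagrees with $h^{(s)}$ on at least a fraction $\frac12-\frac{r}{(n+1)^2}-\epsilon$ of $Y\times Y$.
\end{example}
\begin{proof}
It is classical that $d(\cH_n)=n+1$. On a finite set we may shift a hyperplane so that it meets no point, and so the map $x\mapsto(x,1)$ gives $\dc(\cH_n)=n+1$. Theorem~\ref{thm:main} then gives $\dc(\cH_n^{(s)})\le\binom{n+2}{2}$.

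Identify $t\in[N]$ with $(t,t^2,\ldots,t^n)$. A string with at most $n$ changes of label is the sign pattern of a polynomial of degree at most $n$, so it belongs to $\pr{\cH_n}{[N]}$. Let $\mathcal C$ consist of those $h$ for which the sequence $0,h(1),\ldots,h(N)$ has at most $n$ changes. The restriction of $\mathcal C$ to any $Y$ is a space of the same form, and its members are specified by choosing at most $n$ points of $Y$ at which to change. Thus $\mathcal C$ is maximum with VC-dimension $n$, and for large $N$ Theorem~\ref{thm:max} gives $\dc(\cH_n^{(s)})\ge\dc(\mathcal C^{(s)})\ge\binom{n+2}{2}$.

For the last statement, note that the property in Lemma~\ref{lem:box} is inherited by subsets of $Y$. Applying the lemma twice, we obtain for any $q$ a set $Y$ of size $(n+1)q$ which has this property both for $\phi(s,t)$ and for $\phi(t,s)$. Let $h$ alternate between $1$ and $0$ on $n+1$ consecutive blocks of $q$ points. Put $\sigma:=2h-1$ and $\sigma(I):=\sum_{s\in I}\sigma(s)$, so that $|\sigma(I)|\le q$ for every interval $I$.

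Any nonempty box can be described by intervals with $\min I\le\min J$ and $\max I\le\max J$. The sum of $\sigma(s)\sigma(t)$ over the box is then $\sigma(I)\sigma(J)$ if $I\cap J=\emptyset$, and otherwise it is
\begin{equation*}
\sigma(I)\sigma(J)-\frac{\sigma(I\cap J)^2+|I\cap J|}{2}=\frac{\sigma(I\cup J)^2-\sigma(I\setminus J)^2-\sigma(J\setminus I)^2-|I\cap J|}{2}\,.
\end{equation*}
In both cases its absolute value is at most $q^2+O(q)$, where implied constants depend only on $n$ and $r$. A given classifier is constant on each of at most $r$ disjoint boxes on either side of the diagonal, and these cover all but $O(q)$ pairs. Its agreements with $h^{(s)}$ therefore outnumber its disagreements by at most $2rq^2+O(q)$. As there are $(n+1)^2q^2$ pairs in all, the statement follows by taking $q$ large.
\end{proof}

A kernel machine may use infinitely many features, so dimension complexity does not limit it directly. However, after training on pairs $u_1,\ldots,u_m$ it predicts with the sign of a function $\sum_{i=1}^m\alpha_iK(u_i,\cdot)$. This observation has been used to prove lower bounds for the square loss~\cite{WV05,KMS20}. Our second example concerns exact recovery of the labels, and it places no restriction on the kernel or on how the $\alpha_i$ are found.

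\begin{example}\label{ex:kernel}
Let $h\in\{0,1\}^{[n]}$ be uniformly random, let $K$ be any kernel on pairs, and let $u_1,\ldots,u_m$ be chosen independently of $h$, where $1\le m\le n(n-1)/(60\ln^2n)$. The probability that some function $\sum_i\alpha_iK(u_i,\cdot)$ is positive on all similar pairs and negative on all dissimilar pairs is at most $m/n^2$.
\end{example}
\begin{proof}
Condition on $u_1,\ldots,u_m$, and suppose that the probability is $\delta>m/n^2$. Apply~\eqref{eq:claim} to the feature map $u\mapsto(K(u_i,u))_{i\in[m]}$, with $F$ the set of targets that it can represent and $\lambda=2\ln n$. This gives $n(n-1)\le8e^2m\ln^2n$, contrary to the bound on $m$.
\end{proof}

By contrast, with high probability $O(n\log n)$ uniformly random pairs form a connected graph on $[n]$, and their labels then determine $h^{(s)}$. Likewise $O(n\log n)$ random class labels are enough to recover $h$ with the kernel $\ind[x=y]$.

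The $k$-sparse vectors studied in~\cite{HRT15} form a maximum space of VC-dimension $k$. Their dimension complexity is at most $2k+1$, since they have at most $2k$ changes of label. On a large domain their similarity space therefore needs between $\binom{k+2}{2}$ and $\binom{2k+2}{2}$ features, although its VC-dimension is only $2k$.

In the lower bound of Theorem~\ref{thm:main} we cannot replace $d(\cH)$ by $\dc(\cH)$. Indeed, for the linear functions on $\mathbb F_2^n$ we have $h^{(s)}(x,y)=1-h(x+y)$, and so $\dc(\cH^{(s)})\le\dc(\cH)$. As a function of $d(\cH)$, the bound is tight up to the logarithmic factor, by Example~\ref{ex:half}. Theorem~\ref{thm:max} removes that factor, but only for maximum spaces, and on the very large domains required by Ramsey's theorem. We leave open whether it can be removed in general, or equivalently whether the similarity space of $\{0,1\}^{[d]}$ needs $\Omega(d^2)$ features.

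\end{document}
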